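# On the Strong Shift Equivalence of Real Matrices: An Approach through Natural Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when two primitive matrices over a subfield $K$ of $\mathbb R$ are strong shift equivalent over $K_+$. In the language of Otsuka and Saigo (2022), we treat a model as a functor and compare models by natural transformations. To each natural transformation that is invertible up to a delay we attach a sequence of Kähler differentials $\delta_k$. Primitive matrices $A$ and $B$ are strong shift equivalent over $K_+$ if and only if some such transformation between them has $\delta_k=0$ whenever $\operatorname{tr}A^k=0$. It follows that Williams's conjecture for primitive matrices holds over $K$ exactly when $K$ is algebraic over $\mathbb Q$.

## 1. Introduction

A nonnegative square matrix describes a process that repeats in time, such as a Markov chain or a shift of finite type. If $A=RS$, each step consists of two half steps, and $SR$ describes the same process observed half a step later. Matrices joined by finitely many such changes are called *strong shift equivalent*. Williams (1973) introduced this relation together with a weaker one, *shift equivalence*, which is a matter of linear algebra. The conjecture that the two agree is false over the integers (Kim and Roush, 1999). Over the reals and their subfields the classification has remained open. The path methods of Boyle, Kim and Roush (2013) settle it for matrices with a single nonzero eigenvalue, and they do not reach matrices of trace zero.

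An example shows what a classification must explain. For $0\le x\le1$ let

$$A(x)=\begin{pmatrix}0&1+6x-2x^2-x^3&6-7x+x^2+x^3\\1&0&x\\1&x+1&0\end{pmatrix}.\tag{1}$$

These matrices are primitive and similar to one another. Yet we shall see that $A(x)$ and $A(y)$ are strong shift equivalent over $\mathbb R_+$ if and only if $x-y$ is an algebraic number.

In this paper we classify all primitive matrices over every subfield of $\mathbb R$. We borrow our terminology from Otsuka and Saigo (2022). They regard an abstraction between causal models as a natural transformation, check it mechanism by mechanism, and study surgeries that respect it. In these terms, we present two matrices as models with a common abstraction, hold that abstraction fixed, and replace one mechanism at a time. Each missing period gives one obstruction to this procedure, and we prove that there are no others.

Section 2 introduces the models and Section 3 their equivalences. Section 4 studies surgeries, constructs the invariant, and states the main theorem. Section 5 compares it with earlier results. Section 6 proves that an equivalence exists when the invariant vanishes, using a local theorem proved in the appendix. Section 7 concludes.

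## 2. Categorical Representation of Stationary Models

Fix a subfield $K\subseteq\mathbb R$, and let $K_+$ be its set of nonnegative elements. Consider the category generated by one vertex and one loop. A functor from it to the category of matrices is a square matrix $A$, and a functor to $\mathsf{Stoch}$ is a Markov chain. A natural transformation $A\Rightarrow B$ is a matrix $S$ with $SA=BS$.

A nonnegative matrix is *primitive* if some power of it is strictly positive. Its set of *missing periods*

$$Z(A)=\{k\ge1:\operatorname{tr}A^k=0\}$$

is then finite.

We also need models whose mechanisms act with various delays. We use the polynomial presentations of Boyle and Wagoner (2004).

**Definition 1 (network).** A *network* is a matrix $M=I-N$, where $N$ is a square matrix over $K_+[t]$ and $N(0)$ is nilpotent. Its indices are called *states*, and the coefficients of $N$ *weights*. It has an *edge* $(i,j,k)$, of length $k$, if $t^k$ has positive weight in $N_{ij}$. The edge is a *loop* if $i=j$. A network is *primitive* if any state is joined to any state by walks of all sufficiently large lengths.

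A polynomial matrix is a *network modulo $t^L$* if its terms of degree less than $L$ form a network.

A matrix of power series is *carried by* $M$ if the coefficient of $t^k$ in its $(i,j)$ entry vanishes unless $M$ has a walk of length $k$ from $i$ to $j$ (the empty walk included). Such matrices form an algebra that contains $M$ and $M^{-1}=\sum_m N^m$. If $\det M=\det(I-tA)$, then

$$\sum_{m\ge1}\frac{\operatorname{tr}N^m}{m}=\sum_{k\ge1}\frac{\operatorname{tr}A^k}{k}\,t^k.\tag{2}$$

Hence $M$ has a closed walk of length $k\ge1$ exactly when $k\notin Z(A)$. The same holds modulo $t^L$ for $k<L$.

Let $V$ be the quotient of $K[t]^n$ by the rows of $M$, and let $x_i\in V$ be the class of the $i$-th unit vector. Then $x_i=\sum_jN_{ij}x_j$. These equations, one per mechanism, are the naturality conditions for a linear abstraction from the network to the single model $(V,t)$. Multiplying $M$ on the left by an element of $SL_n(K[t])$ changes the mechanisms but leaves this abstraction fixed.

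## 3. Equivalence of Models

**Definition 2 (shift equivalence).** A natural transformation $S:A\Rightarrow B$ over $K$ is a *shift equivalence* if there are $R:B\Rightarrow A$ over $K$ and a *lag* $\ell\ge1$ with $RS=A^\ell$ and $SR=B^\ell$.

A shift equivalence exists exactly when the nonsingular parts of $A$ and $B$ are similar. No signs are prescribed.

**Definition 3 (strong shift equivalence).** We write $A\approx B$ if there are matrices over $K_+$ with $A_0=A$, $A_m=B$, and $A_{i-1}=R_iS_i$, $A_i=S_iR_i$ for $1\le i\le m$.

For primitive column-stochastic $A$ and $B$, such a chain can be taken inside $\mathsf{Stoch}$. Put $w_0=(1,\dots,1)$ and $w_i=w_{i-1}R_i$, so that $w_iS_i=w_{i-1}$. Restrict the $i$-th index set to the support of $w_i$ and rescale by $\operatorname{diag}(w_i)$. All factors become stochastic, and $B$ is unchanged because $w_m$ is a constant vector. Our classification therefore applies to Markov chains as well.

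The corresponding relation for networks is the following.

**Definition 4 (elimination).** To *eliminate* a state without loops is to pass from the network $\begin{pmatrix}X&-z\\-y&1\end{pmatrix}$ to the network $X-zy$. We write $\sim$ for the equivalence relation generated by eliminations and relabelings.

**Lemma 5.** *If $I-tA\sim I-tB$, then $A\approx B$.*

Results of this kind go back to Boyle and Wagoner (2004). A proof is given in Appendix A.

## 4. Surgery

A *surgery on row $i$* adds to that row a combination of the other rows. It is left multiplication by $I+e_iu$, where $u$ is a row vector over $K[t]$ with $u_i=0$. Column surgeries are defined by transposition.

The simplest surgery is a *push*. If $i\ne j$ and $0\le f\le N_{ij}$ coefficientwise, it subtracts $f$ from $N_{ij}$ and adds $f$ times row $j$ of $N$ to row $i$.

**Lemma 6.** *A push turns a network into a network. If two networks differ by a row or column surgery, then they are equivalent under $\sim$.*

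*Proof.* For a push, introduce a state $j'$ with the outgoing edges of $j$. Replace the outgoing edges of $j$ by one edge $(j,j',0)$ of weight $1$, and redirect $f$ to $j'$. Eliminating $j$ gives the old network, and eliminating $j'$ gives the pushed one.

Now let $M'=(I+e_iu)M$, and split $u=u^+-u^-$ according to the signs of its coefficients. The matrix $M''=(I+e_iu^+)M=(I+e_iu^-)M'$ has

$$N''_i=N_i-u^++u^+N=N'_i-u^-+u^-N'.$$

In each position either $u^+$ or $u^-$ vanishes, so $N''_i\ge0$.

Apply the monomials of $u^+$ to $M$ by increasing degree, and within a degree in a topological order for $N(0)$. When a position is reached, it has received all of its contributions from $u^+N$. Since $N_i''\geq 0$, its weight is at least the amount to be removed. So $M''$ arises from $M$ by pushes, and likewise from $M'$. Transposition gives the statement for columns. ∎

Let $\Omega=\Omega^1_{K/\mathbb Q}$ be the space of Kähler differentials. It is spanned over $K$ by symbols $da$, subject to additivity and the Leibniz rule, and $da=0$ exactly when $a$ is algebraic. We apply $d$ to power series coefficientwise, and write $\dot P=t\,\partial P/\partial t$. For invertible matrices over $K[[t]]$ put

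$$c(P,Q)=\operatorname{tr}\big(P^{-1}\dot P\;dQ\;Q^{-1}\big)\in t\,\Omega[[t]].$$

The product rule gives

$$c(P,Q)+c(PQ,M)=c(Q,M)+c(P,QM).\tag{3}$$

Write $J=t^LK[t]$. Let $E_n(J)$ be the normal subgroup of $SL_n(K[t])$ generated by the elementary matrices $e_{ij}(f)$ with $f\in J$. We omit $n$ for the stable groups. We use three known results.

* **(K1)** For a ring $\Lambda$, the Steinberg group $St(\Lambda)$ is the universal central extension of the elementary group, with kernel $K_2(\Lambda)$. The kernel of $St(K[t])\to St(K[t]/J)$ maps into $E(J)$ (Milnor, 1971). Moreover $K_2(K[t])=K_2(K)$ (Quillen, 1973).
* **(K2)** The kernel of $K_2(K[t]/J)\to K_2(K)$ is isomorphic to $\bigoplus_{0<k<L}t^k\Omega$, by a map sending $\{\exp(at^k),b\}$ to $at^k\,db/b$ (Bloch, 1975; Maazen and Stienstra, 1978).
* **(K3)** For $n\ge3$, $SL_n(K[t])\cap E(J)=E_n(J)$ (Bass, Milnor and Serre, 1967; Vaserstein, 1969).

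**Lemma 7.** *There is a unique map $\sigma:SL(K[t])\to t\,\Omega[t]$ with $\sigma(PQ)=\sigma(P)+\sigma(Q)+c(P,Q)$. It vanishes on matrices that are unitriangular in some ordering of the indices. If $n\ge3$ and $g\in SL_n(K[t])$ satisfies $g\equiv I$ and $\sigma(g)\equiv0$ modulo $t^L$, then $g\in E_n(J)$.*

*Proof.* By (3), $c$ defines a central extension of $SL(K[t])$. By (K1) there is a unique map $\tilde\sigma$ on $St(K[t])$ with the stated product rule. Since $c$ vanishes on constant matrices and $St(K)$ is perfect, $\tilde\sigma$ vanishes on $K_2(K)=K_2(K[t])$. So it descends to $\sigma$.

On a unitriangular group $c=0$, so $\sigma$ is a homomorphism there. Every elementary matrix is a commutator in some such group. This gives the second claim.

The same construction gives a compatible map $\tilde\sigma_L$ on $St(K[t]/J)$. The symbol $\{v,b\}$ is the commutator of lifts of $P=\operatorname{diag}(v,v^{-1},1)$ and $Q=\operatorname{diag}(b,1,b^{-1})$. For $v=\exp(at^k)$ and $b\in K^\times$ we therefore get

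$$\tilde\sigma_L\{v,b\}=c(P,Q)-c(Q,P)=k\,at^k\,db/b.$$

Hence $\tilde\sigma_L$ is injective on the kernel described in (K2).

Lift $g$ to $St(K[t])$. The image of the lift in $St(K[t]/J)$ lies in $K_2(K[t]/J)$. After adjusting the lift by an element of $K_2(K)$, this image lies in the kernel of (K2). As $\sigma(g)\equiv0$, it is trivial. Now apply (K1) and (K3). ∎

If $M(0)$ is invertible and $M'=PM$ with $P\in SL_n(K[t])$, define

$$\Delta(M,M')=\sigma(P)+c(P,M).$$

Write $Z=Z(A)$. A series *vanishes on $Z$* if its coefficient of $t^k$ is zero for all $k\in Z$.

**Lemma 8.**

1. *$\Delta(M,M'')=\Delta(M,M')+\Delta(M',M'')$.*
2. *$\Delta(MW,M'W)=\Delta(M,M')$ for $W\in SL_n(\mathbb Q[t])$.*
3. *If some columns of both $M$ and $M'$ agree with those of $I$, then deleting these columns and the corresponding rows does not change $\Delta(M,M')$.*
4. *For a surgery $M'=(I+e_iu)M$ we have $\Delta(M,M')=\dot u\;dM\,M^{-1}e_i$. This vanishes on $Z$ if $M$ and $M'$ have determinant $\det(I-tA)$ and are networks modulo $t^L$, where $L$ exceeds every element of $Z$.*

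*Proof.* Part 1 follows from (3), and part 2 from $dW=0$.

In part 3, let $P_1$ relate the two smaller matrices. Then $P$ is a block unitriangular matrix times $P_1\oplus I$, and $c$ vanishes on this pair. Thus $\sigma(P)=\sigma(P_1)$. The trace defining $c(P,M)$ reduces to one diagonal block in the same way.

In part 4, $\sigma(P)=0$ and $P^{-1}\dot P=e_i\dot u$, which gives the formula. Let $X$ be $M$ without row and column $i$. Let $a,a'$ be the $i$-th rows of $N,N'$ without their $i$-th entries. Then $u=aX^{-1}-a'X^{-1}$. The other rows of $M$ and $M'$ agree, and $M^{-1}e_i=M'^{-1}e_i$. So $\Delta(M,M')$ is a diagonal entry of a matrix carried by $M$, minus one of a matrix carried by $M'$. Both vanish on $Z$ by (2). ∎

A shift equivalence $S:A\Rightarrow B$ lets us present $A$ and $B$ with a common abstraction. Put

$$M^A=\begin{pmatrix}I-tA&0\\-S&I\end{pmatrix},\quad M^B=\begin{pmatrix}I&-t^\ell R\\0&I-tB\end{pmatrix},\quad U=\begin{pmatrix}\sum_{j<\ell}(tA)^j&-t^\ell R\\S&I-tB\end{pmatrix}.$$

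This is a standard construction (see Boyle and Schmieding, 2020, for background). We have $UM^A=M^B$, and $\det U=1$ because $A$ and $B$ have the same nonzero spectrum.

**Definition 9 (Dehn invariant).** The *Dehn invariant* of $S$ is $\delta(S)=\sum_k\delta_k(S)t^k=\Delta(M^A,M^B)$.

**Lemma 10.** *The invariant $\delta(S)$ does not depend on $R$ or $\ell$, and $\delta(S_2S_1)=\delta(S_1)+\delta(S_2)$. If $A=RS$ and $B=SR$, then*

$$\delta_k(S)=\operatorname{tr}(A^{k-1}R\,dS).\tag{4}$$

*Proof.* Two choices of $M^B$ have $\Delta=0$ by Lemma 8(3).

For $S_1:A\Rightarrow B$ and $S_2:B\Rightarrow C$, put $T_i=t^{\ell_i}R_i$ and consider

$$\begin{pmatrix}I-tA&0&0\\-S_1&I&0\\-S_2S_1&0&I\end{pmatrix},\quad\begin{pmatrix}I&-T_1&0\\0&I-tB&0\\0&-S_2&I\end{pmatrix},\quad\begin{pmatrix}I&0&-T_1T_2\\0&I&-T_2\\0&0&I-tC\end{pmatrix}.$$

Each is obtained from the previous one by the corresponding matrix $U$ and a block row operation. By Lemma 8(3), the three values of $\Delta$ between them are $\delta(S_1)$, $\delta(S_2)$ and $\delta(S_2S_1)$. Additivity follows from Lemma 8(1).

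For lag one, $U=\begin{pmatrix}I&0\\S&I\end{pmatrix}\begin{pmatrix}I&-tR\\0&I\end{pmatrix}$. The constant factor contributes nothing, and the other contributes $t\operatorname{tr}\big(R\,dS\,(I-tA)^{-1}\big)$. ∎

We can now state the classification.

**Theorem 11.** *Let $A$ and $B$ be primitive matrices over a subfield $K$ of $\mathbb R$. Then $A\approx B$ if and only if there is a shift equivalence $S:A\Rightarrow B$ over $K$ with $\delta_k(S)=0$ for every $k\in Z(A)$.*

*Proof of necessity.* Let $A=RS$ with $R,S\ge0$, and let $k\in Z(A)$. Every term of $\sum_{i,j}(A^{k-1}R)_{ij}S_{ji}=\operatorname{tr}A^k$ is zero. Hence so is every term of $\sum_{i,j}(A^{k-1}R)_{ij}\,dS_{ji}$. The set $Z$ is constant along a chain, so Lemma 10 gives the claim. ∎

Sufficiency is proved in Section 6. For nonsingular matrices, (4) turns the criterion into the existence of $S\in GL_n(K)$ with

$$B=SAS^{-1}\quad\text{and}\quad\operatorname{tr}(A^kS^{-1}dS)=0\ \text{ whenever }\operatorname{tr}A^k=0.\tag{5}$$

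Repeated rank factorization joins any primitive matrix to a nonsingular one by steps of lag one over $K$. So Lemma 10 computes $\delta$ in every case.

## 5. Comparison with Existing Approaches

Boyle, Kim and Roush (2013), extending work of Kim and Roush, show that matrices on a path of positive shift equivalent matrices are strong shift equivalent over $\mathbb R_+$. They also prove Chuysurichay's theorem that the positive matrices in one similarity class fall into finitely many classes. Both statements fail for primitive matrices.

**Corollary 12.** *For $x,y\in K\cap[0,1]$, the matrices in (1) satisfy $A(x)\approx A(y)$ if and only if $x-y$ is algebraic.*

*Proof.* The two polynomials in the first row of $A(x)$ are at least $1$ on $[0,1]$. So $A(x)$ has the cycles $1\to2\to1$ and $1\to3\to2\to1$, and is primitive with $Z=\{1\}$. Its characteristic polynomial is $\lambda^3-7\lambda-6$, with roots $3,-1,-2$. The matrix

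$$G(x)=\begin{pmatrix}1&0&7-x-x^2\\0&1&x\\0&1&x+1\end{pmatrix}$$

has columns $e_1,A(x)e_1,A(x)^2e_1$ and determinant $1$. Thus $A(x)=G(x)CG(x)^{-1}$, where $C$ is the companion matrix. The last row of $G(x)^{-1}A(x)$ is $(0,x+1,-x)$, so

$$\delta_1(G(x))=\operatorname{tr}\big(G(x)^{-1}A(x)\,dG(x)\big)=dx.$$

Every shift equivalence $A(y)\Rightarrow A(x)$ has the form $G(x)TG(y)^{-1}$, where $T$ commutes with $C$. In a rational eigenbasis, $T=\operatorname{diag}(b_1,b_2,b_3)$. The invariant $\delta_1$ is therefore $dx-dy+db/b$, with $b=b_1^3b_2^{-1}b_3^{-2}$. If $z=y-x$ is algebraic, take $T=I$.

Suppose instead that $z$ is transcendental and $dz=db/b$. Then $b$ is algebraic over $\mathbb Q(z)$, since otherwise $db$ and $dz$ would be linearly independent. Differentiate its minimal equation $b^m+\dots+a_0(z)=0$. Minimality gives $a_0'=ma_0$, which no nonzero rational function satisfies. ∎

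**Corollary 13.** *Shift equivalence over $K$ implies strong shift equivalence over $K_+$ for all primitive matrices if and only if $K$ is algebraic over $\mathbb Q$.*

*Proof.* If $K$ is algebraic, then $\Omega=0$. Otherwise choose a transcendental $x\in K\cap[0,1]$ and compare $A(x)$ with $A(1)$. ∎

When the trace is positive, $Z$ is empty and there is no obstruction over any field. This degenerate case of the theorem contains Conjecture 5.1 of Boyle (2008).

That missing periods can obstruct an equivalence was discovered over the integers by Kim and Roush (1999). Wagoner (2000) located such obstructions in $K_2$ of a truncated polynomial ring, and Lemma 7 follows his idea. What Theorem 11 adds is the explicit invariant (4) over real fields and the proof that it is complete. For integer matrices it has the following consequence.

**Corollary 14.** *Two mixing shifts of finite type become conjugate after taking their products with a suitable common full shift if and only if their matrices are shift equivalent over $\mathbb Q$.*

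*Proof.* The product with the full $q$-shift has matrix $qA$, and conjugacy is strong shift equivalence over $\mathbb Z_+$ (Williams, 1973). This gives necessity. Conversely, Corollary 13 gives a chain over $\mathbb Q_+$. Multiplying its factors by a common denominator $q$ joins $q^2A$ to $q^2B$ over $\mathbb Z_+$. ∎

This applies in particular to the counterexample of Kim and Roush. A recent preprint (arXiv:2612.45226) shows that strong shift equivalence of primitive matrices over $\mathbb Z_+$ is decidable. We do not use it, and have not determined whether it also yields Corollary 14. The invariant $\delta$ is identically zero over $\mathbb Q$, so the obstruction found here does not occur in that setting. A different categorical account of strong shift equivalence is given by Jeandel (2021).

## 6. Existence Conditions for a Strong Shift Equivalence

We prove sufficiency by moving along a path, as Kim and Roush did. By Corollary 12 a path alone is not enough, so we also control the invariant along it. Fix a primitive $A$ and put $Z=Z(A)$.

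**Definition 15 (balanced family).** Let $M$ be a matrix over $K[t]$ with $\det M=\det(I-tA)$, and let $U_s\in SL_n(K[s,t])$. The family $M_s=U_sM$ is *balanced* on an interval if each $M_s$ there is a network over $\mathbb R$, and $\Delta(M_r,M_s)$ vanishes on $Z$ for all rational $r,s$ in the interval.

**Theorem 16.** *If a family is balanced and $M_{s_*}$ is primitive, then $M_r\sim M_s$ for all rational $r,s$ in the interval that are sufficiently near $s_*$.*

*Proof.* See Appendix B. ∎

The number $s_*$ may be irrational. Near $s_*$ we may *modify* a family in three ways, provided that the results are networks:

* apply a row surgery over $K[s,t]$;
* apply a column surgery over $\mathbb Q[t]$;
* adjoin a state with no incoming edges and a row over $\mathbb Q[t]$.

By Lemmas 6 and 8, the new family is balanced and is equivalent to the old one at each rational parameter.

**Lemma 17.** *Suppose that $M_{s_*}$ is primitive on a set $\Gamma$ of states. After modifications that may enlarge $\Gamma$, we have $|\Gamma|\ge2$, and there is an $L\ge1$ with the following property. For every $m$, further pushes give $M_{s_*}$*

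* *all edges $(i,j,k)$ with $i,j\in\Gamma$ and $L\le k\le m$, and*
* *a loop of length $k$ for every closed walk in $\Gamma$ of length $1\le k\le m$.*

*Only rows in $\Gamma$ change, $\Gamma$ stays primitive, and no weight in a column outside $\Gamma$ decreases.*

*Proof.* For each $i\in\Gamma$ with a loop at $s_*$, adjoin to $\Gamma$ a state $i'$ with $N_{i'i}=1$. Subtract $N_{ii}$ times row $i'$ from row $i$, which redirects the loops to $i'$. Now $\Gamma$ is primitive and has no loops at $s_*$. Choose $L$ so that it has walks of every length $k\ge L$ between any two states.

Any given walk can be made into an edge by induction on its number of edges. First make an edge of the walk without its first edge, and then push a small rational part of that first edge. No edge is lost, and the push is allowed for all $s$ near $s_*$. Only finitely many walks are needed. ∎

*Proof of sufficiency in Theorem 11.* Let $\delta(S)$ vanish on $Z$.

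We first make $R$ and $S$ strictly positive. Let $v,w$ be positive right and left Perron vectors of $A$. Then $Sv$ and $wR$ are Perron vectors of $B$ up to sign, and their signs agree because $wRSv>0$. Hence, for large $m$ and a common choice of sign, $\pm A^mR$ and $\pm SA^m$ are strictly positive. They form a shift equivalence of lag at least $2$. By (4), $\delta(-I)=0$ and $\delta_k(A)=\frac1k\,d\operatorname{tr}A^k$. So the new invariant still vanishes on $Z$, and we use this pair from now on.

For $0\le s\le1$ put

$$U_s=\begin{pmatrix}\sum_{j<\ell}(stA)^j&-s^{\ell-1}t^\ell R\\sS&I-stB\end{pmatrix}.$$

Then $U_0=I$, and for $s>0$ the matrix $U_s$ is $U(st)$ conjugated by $\operatorname{diag}(I,sI)$. In particular $\det U_s=1$. Multiplication gives

$$M_s:=U_sM^A=\begin{pmatrix}I-(1-s)\,tA\sum_{j<\ell-1}(stA)^j&-s^{\ell-1}t^\ell R\\-(1-s)S&I-stB\end{pmatrix}.\tag{6}$$

This is a family of networks from $M^A$ to $M^B$, all with the same abstraction.

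We check that it is balanced. For rational $s>0$, the uniqueness in Lemma 7 gives $\sigma(U_s)(t)=\sigma(U)(st)$. All $M_s^{\pm1}$ are carried by $M_{1/2}$, and hence so are $U_s^{\pm1}$. By (2), $c(U_s,M_0)$ vanishes on $Z$. For $k\in Z$ and rational $s$, the coefficient of $t^k$ in $\Delta(M_0,M_s)$ is therefore $s^k\delta_k(S)=0$.

For $0<s_*<1$ the network $M_{s_*}$ is primitive, so Theorem 16 applies. For $s_*\in\{0,1\}$ we first modify the family. Let $\Gamma$ be the block of $A$ if $s_*=0$, and that of $B$ if $s_*=1$. Call the other block $T$. With the columns of $\Gamma$ written first, the rows of $T$ have the form $(-Y_s,\;I-H_s)$. Here $H_s$ is divisible by $t(s-s_*)$, and every entry of $Y_{s_*}$ is nonzero.

Fix $j\in\Gamma$, apply Lemma 17 with $m$ large, and choose $i\ne j$ in $\Gamma$. By (6), row $j$ has in each column of $T$ a weight of at least a positive constant times $|s-s_*|^\ell$, in degree $0$ or $\ell$. Push a small rational part of each edge $(i,j,k)$ with $L\le k\le m$. Row $i$ then has such weights in all degrees from $L+\ell$ to $m$.

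Now let $\mathbf 1$ be a row of ones, and subtract from row $i$ the combination

$$\eta\,t^L\,\mathbf 1\,(I+H_s+\dots+H_s^{\ell-1})\,(-Y_s,\;I-H_s).$$

The weights in the columns of $T$ change by $\eta t^L\mathbf 1(I-H_s^\ell)$. Those in the columns of $\Gamma$ change by $O(\eta)$, in degrees between $L$ and $m$. For small rational $\eta>0$, all weights stay nonnegative near $s_*$. At $s_*$, state $i$ now leads to every state of $T$, so the network is primitive and Theorem 16 applies.

Thus the class of $M_s$ is constant on the rationals near every point of $[0,1]$. By connectedness,

$$I-tA\sim M^A\sim M^B\sim I-tB,$$

and Lemma 5 gives $A\approx B$. ∎

## 7. Discussion

We have shown that a primitive matrix over a real field is classified by its linear algebra together with one differential for each missing period. The situation resembles scissors congruence of polyhedra, where volume must be supplemented by the Dehn invariant and the two together are complete (Sydler, 1965). In both cases the extra invariant is discontinuous, so a continuous deformation need not preserve the class.

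Natural transformations played two roles. The invariant belongs to a transformation rather than to a matrix, and it is additive under composition. Also, fixing the transformation put both models in one orbit under row operations. This gave the explicit path (6) and reduced the problem to surgeries on single mechanisms.

The proof uses division and arbitrarily small rational weights, and it gives no bound on the length of the chain. We have not treated reducible matrices, or subrings of $\mathbb R$ that are not fields.

## Appendix A. Proof of Lemma 5

For a network $M$, write $M(0)^{-1}M=I-t\tilde N$, where $\tilde N$ is over $K_+[t]$. Choose integers $m_j\ge1$ exceeding the degree of column $j$ of $\tilde N$. Define a constant matrix $M^\sharp$, indexed by the monomial row vectors $t^ke_j^T$ with $0\le k<m_j$. Its row $e_j^T$ lists the coefficients of row $j$ of $\tilde N$. For $k\ge1$, its row $t^ke_j^T$ is $t^{k-1}e_j^T$.

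Raising some $m_j$ adds an index with a zero column, which preserves the class under $\approx$. Also $(I-tA)^\sharp=A$ when all $m_j=1$. So it suffices to show that elimination preserves the class of $M^\sharp$.

Suppose a row of a nonnegative matrix is a nonnegative combination $a$ of the remaining rows $Y$. Then the matrix equals $\binom IaY$ and is equivalent to $Y\binom Ia$. That is, we may delete the index and substitute $a$ for it.

Let $M=\begin{pmatrix}X&-z\\-y&1\end{pmatrix}$ have last state $*$, and take $m_j\ge m_*+\deg y$ for $j\ne*$. The last row of $tM(0)\tilde N=M(0)-M$ reads

$$\tilde N_*=\sum_{j\ne*}y_j(0)\tilde N_j+\frac{y-y(0)}t.$$

So row $e_*^T$ of $M^\sharp$ is the combination $y$ of the other rows, and we delete it. Row $te_*^T$ now reads $y$, which is the combination $ty$ of the other rows, and we delete it too. Continuing, we substitute $t^ky$ for every $t^ke_*^T$.

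Finally, $M\binom Iy=\binom{X-zy}0$, and the upper left block of $M(0)^{-1}$ is $(X-zy)(0)^{-1}$. Hence the resulting matrix is $(X-zy)^\sharp$. ∎

## Appendix B. Proof of Theorem 16

We first add states that let us ignore small negative weights of high degree. We then match the two networks in low degrees, and remove what remains by Lemma 7.

### Step 1. Preparing the family

Apply the first part of Lemma 17 to all states, and fix its $L$. Every element of $Z$ is less than $L$. Call the present $n_0$ states *old*.

Adjoin $2^Ln_0$ *spare* states, each with one edge of length $0$ and weight $1$ to the old state $1$. Old and spare states together are called *main*. Then adjoin $p_3,p_2,p_1,o$, in this order. Give each of these four the entry $1+t+\dots+t^{L-1}$ of $N$ in the column of every earlier state.

The new states lie on no cycle. So some combination of their rows over $\mathbb Q[t]$ equals $e_o^T-w$, where $w\ge0$ is supported on the old states. Perform the pushes of Lemma 17 with $m=2L+\deg w$.

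Let $z=\eta(t^L+\dots+t^{2L-1})$, with $\eta\in(0,1)$ small and rational. Subtract $2z(e_o^T-w)$ from each old row, and then add $z$ times column $1$ to column $o$. For small $\eta$ these are modifications. Afterwards every entry of $N$ in column $o$ is divisible by $t^L$ and is at least $z$.

Push away all edges of length $0$ in the old rows, in reverse topological order. Let $X$ be the resulting block on the old states, and let $u\ge0$ be the first row of $X^{-1}$, truncated below degree $L$. Add the combination $u$ of old rows to each spare row. Its weights in the old columns become $e_1^T-uX$, which is nonnegative and divisible by $t^L$.

Write $M_*=M_{s_*}$. The family now has these properties.

* The rows $p_1,p_2,p_3,o$ do not depend on $s$.
* Modulo $t^L$, the main rows vanish outside the main columns.
* The main block has constant term $I$. Modulo $t^L$, its spare rows and columns are those of $I$.
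* For each $k\notin Z$ with $0<k<L$, $M_*$ has a loop of length $k$ at an old state.

### Step 2. Allowing negative weights

Choose a rational $\rho>1$ with $\rho^{-L}\le\eta/2$. Put $\|\sum f_kt^k\|=\sum|f_k|\rho^k$, and give matrices the maximum row sum norm. Let $\mathcal V$ be the set of matrices $M$ over $K[t]$ such that

* $M$ is a network modulo $t^L$,
* row $o$ of $M$ is that of $M_*$, and
* $\|M-M_*\|<\eta$.

For $M\in\mathcal V$ and $m\ge\deg M$, add $\sum_{k=L}^m\rho^{-k}t^k$ times row $o$ to every other row. We claim that the result is a network. In a degree $k$ with $L\le k\le m$, each weight of $M$ is at least that of $M_*$ minus $\eta\rho^{-k}$. Outside column $o$, we add at least $\rho^{-k}$. In column $o$, the total loss relative to $M_*$ is at most $2\rho^{-k}$. For $k<2L$ this is covered by the weight $\eta$ of $M_*$. For $k\ge2L$ it is covered by the gain $\eta\rho^{-(k-L)}$ from the loop at $o$. Above degree $m$ there are only gains.

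By Lemma 6, the class $[M]$ of this network under $\sim$ does not depend on $m$. It is the class of $M$ itself when $M$ is a network. If two members of $\mathcal V$ differ by a surgery on a row other than $o$, then so do their networks for a common $m$. Such surgeries therefore preserve $[M]$.

From now on, *small* means tending to $0$ as the rationals $r,s$ tend to $s_*$. Note that $M_sM_r^{-1}-I=U_sU_r^{-1}-I$ is small.

### Step 3. Matching the low degrees

Work with the main block modulo $t^L$. Suppose two networks there differ in one row and have the same determinant. Their quotient is $I+e_iu$ with $1+u_i=1$, so they differ by a surgery. We lift $u$ to degree less than $L$ and apply it to the whole matrix. A bounded number of small steps of this kind stays in $\mathcal V$.

Suppose a loop $(i,i,k)$ has weight at least $ab$, where $a,b>0$. Let $*$ be an unused spare state. Let $X$ be the main block without $*$, with that weight lowered by $ab$. Put $\theta=ab\,t^k(X^{-1})_{ii}$. The *transfer* of this weight to $*$ is the sequence

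$$\begin{pmatrix}X-abt^ke_ie_i^T&0\\0&1\end{pmatrix}\to\begin{pmatrix}X-abt^ke_ie_i^T&0\\-be_i^T&1\end{pmatrix}\to\begin{pmatrix}X&-at^ke_i\\-be_i^T&1\end{pmatrix}\to\begin{pmatrix}X&-at^ke_i\\0&1-\theta\end{pmatrix}\to\begin{pmatrix}X&0\\0&1-\theta\end{pmatrix}.$$

All five matrices are networks modulo $t^L$ with the same determinant, and each step changes one row. The steps tend to the identity as $a,b\to0$. Also $\theta=abt^k+O(t^{k+1})$.

Apply the formula in Lemma 8(4) to the four steps. The first contributes $0$. The second has $u=-at^ke_*^T$ and contributes $k\,a\,db\,t^k+O(t^{k+1})$. In the third, $\dot u=O(t)$ and the relevant entries of $dM\,M^{-1}e_*$ are $O(t^k)$. The fourth contributes $O(t^{2k})$. So modulo $t^L$ the transfer has invariant

$$k\,a\,db\;t^k+O(t^{k+1}).\tag{7}$$

Start now from $M_r$ and $M_s$. Suppose that their main blocks have been made to agree modulo $t^k$, where $1\le k<L$. At each off-diagonal position of degree $k$, push the excess weight in whichever network has more. Any other change occurs in a higher degree.

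The determinants agree, so the loops of length $k$ have the same total weight in both networks. If they still differ, choose a state with an excess in the first network and a state with an excess in the second. Transfer the lesser of the two excesses from each of them to the same unused spare, with $a$ and $b$ both small. This reduces the number of disagreements. Repeating gives agreement modulo $t^{k+1}$.

The number of states in use at most doubles with each degree. So the number of steps is bounded, all steps are small, and an unused spare remains. We obtain $M,M'\in\mathcal V$, at a small distance from $M_*$, with

$$[M]=[M_r],\qquad[M']=[M_s],\qquad M'=\begin{pmatrix}g&h\\0&I\end{pmatrix}M.$$

Here the main states are listed first and $\det g=1$. Both $g-I$ and $h$ are small and divisible by $t^L$.

On matrices congruent to $I$, the map $\sigma$ is additive modulo $t^L$. Hence $\Delta(M,M')\equiv\sigma(g)$. By balance and Lemma 8(4), $\sigma(g)$ vanishes on $Z$. We now fix $r$ and $s$ sufficiently near $s_*$.

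### Step 4. Cancelling the rest of the invariant

Let $k\notin Z$ with $0<k<L$. The matrix $M$ still has a loop of length $k$. Transfer weight $ab$ from it to the unused spare. Then reverse the transfer, using another factorization $ab=a'b'$ in which $b'$ is a rational number near $b$.

The eight surgeries restore $M$ modulo $t^L$, so their product $g_1$ is congruent to $I$. By (7) and $db'=0$,

$$\sigma(g_1)\equiv k\,a\,db\;t^k+O(t^{k+1}).$$

By Lemma 8(4), $\sigma(g_1)$ vanishes on $Z$.

Every element of $\Omega$ is a finite sum of terms $x\,dy$ with $x>0$. For a positive integer $\nu$ and a rational $q$ we have $x\,dy=(x/\nu)\,d(\nu y-q)$. So each term can be written as $a\,db$ with $a,b>0$ as close to $0$ as we wish.

Correct the degrees outside $Z$ in increasing order. This gives a product $g_0$ of such sequences with $\sigma(g_0)\equiv\sigma(g)$, all of whose partial products are as close to $I$ as we wish. Put

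$$M^\circ=(g_0\oplus I)M,\qquad\gamma=gg_0^{-1}.$$

Then $[M^\circ]=[M]$ and $\gamma-I$ is small. By Lemma 7, $\gamma\in E_n(J)$, where $n\ge3$ is the number of main states.

### Step 5. Removing the remaining factor

A factorization of $\gamma$ into elementary matrices may have large partial products. We replace it by one that stays near $I$.

Order the blocks as $p_1,p_2,p_3$, main. Let $\mathcal U$ be the group of matrices of determinant one that act trivially on the index $o$ and are block upper unitriangular modulo $t^L$. If $P\in\mathcal U$ is near $I$, then $PM^\circ\in\mathcal V$. Indeed, modulo $t^L$ the only weights that change are those from some $p_a$ to a later block, and in $M^\circ$ these all equal $1$.

We use a standard commutator identity. If a column $v$ and a row $u$ satisfy $uv=0$ and $u_p=v_p=0$, then

$$I+vu=(I+ve_p^T)(I+e_pu)(I-ve_p^T)(I-e_pu).\tag{8}$$

The factors $I\pm e_pu$ are surgeries, and the factors $I\pm ve_p^T$ are products of commuting surgeries.

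Since $\gamma\in E_n(J)$, it is a product of matrices $I+vu$ with $uv=0$ and $v\equiv0$ modulo $t^L$. Apply (8) with $p=p_2$. This gives $\gamma=E_1\cdots E_m$, where each factor is of one of two types, with $i$ a main state:

$$e_{ip_2}(f)\ \text{ with }f\in J,\qquad\text{or}\qquad e_{p_2i}(f)\ \text{ with }f\in K[t].$$

Consider $\gamma(\tau t)$ for $0\le\tau\le1$. This path runs from $I$ to $\gamma$, and

$$\|\gamma(\tau t)-I\|\le\|\gamma-I\|.$$

Take a rational partition of $[0,1]$. Pass from one point $\tau$ to the next point $\tau'$ by replacing the factors $E_a(\tau t)$ with $E_a(\tau't)$ one at a time. The intermediate products lie in $\mathcal U$, and their distance from the path tends to $0$ with the mesh.

Each replacement is left multiplication by $He(\epsilon)H^{-1}$. Here $e(\epsilon)$ is an elementary matrix of one of the two types, and $\epsilon$ tends to $0$ uniformly with the mesh. The matrix $H$ is the product of the preceding factors, so $H$ and $H^{-1}$ are uniformly bounded. It involves only $p_2$ and the main states, and modulo $t^L$ it differs from $I$ only in the entries $(p_2,i)$ with $i$ main.

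* For the first type, the multiplier is $I+vu$ with $v=\epsilon He_i\equiv0$ and $u=e_{p_2}^TH^{-1}$. Apply (8) with $p=p_1$.
* For the second type, it is $I+vu$ with $v=He_{p_2}\equiv e_{p_2}$ and $u=\epsilon\,e_i^TH^{-1}\equiv\epsilon\,e_i^T$. Apply (8) with $p=p_3$.

In both cases all the resulting surgeries lie in $\mathcal U$. Before applying (8), rescale $v$ and $u$ by reciprocal rational numbers so that both tend to $0$ with the mesh. For a fine partition, we then pass from $M^\circ$ to $(\gamma\oplus I)M^\circ=(g\oplus I)M$ by surgeries inside $\mathcal V$.

It remains to apply $\begin{pmatrix}I&h\\0&I\end{pmatrix}$. This is a product of small surgeries on main rows that change nothing modulo $t^L$, so it also preserves the class. Altogether

$$[M_r]=[M]=[M^\circ]=[(g\oplus I)M]=[M']=[M_s].$$

Since $M_r$ and $M_s$ are networks, $M_r\sim M_s$. ∎
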